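# A Sharp Line-Search Threshold for Step-Length-Sensitive Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno proposed taking the parameter of his quasi-Newton family to be $t=(2\alpha-1)/\alpha$, where $\alpha$ is the step length. This paper studies that method on uniformly convex functions under a strong Wolfe search with constant $c$. If $c<1/2$, and the search keeps the update positive definite by a fixed margin, the method converges from every start. Its asymptotic linear rate is bounded in terms of $c$ alone. If $c>1/2$, it can fail on every uniformly convex function of two or more variables with a Lipschitz Hessian, quadratics included: a constant step slightly below one passes every test, yet leads from an open set of starts to nonstationary points. For bounded nondecreasing rules $t(\alpha)\ge1$, the threshold between logarithmic and at least linear dependence on the conditioning of a quadratic is also found.

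*Key Words and Phrases.* Quasi-Newton methods, inexact line searches, conditioning, global convergence, lower bounds.

## I. Introduction.

A quasi-Newton method for minimizing a function $f$ of $n$ variables generates the points

$$x_{k+1}=x_k+\sigma_k,\qquad \sigma_k=-\alpha_kH_kg_k,\tag{1}$$

where $g_k=\nabla f(x_k)$, $\alpha_k>0$, and $H_0$ is symmetric positive definite. With $y_k=g_{k+1}-g_k$, Shanno's family of updates [1] is

$$H_{k+1}=H_k+t_k\frac{\sigma_k\sigma_k'}{\sigma_k'y_k}-\frac{((t_k-1)\sigma_k+H_ky_k)((t_k-1)\sigma_k+H_ky_k)'}{((t_k-1)\sigma_k+H_ky_k)'y_k}.\tag{2}$$

The value $t=1$ gives the Davidon-Fletcher-Powell (DFP) update, and $t=\infty$ gives the BFGS update. Besides $t=\infty$, Shanno put forward

$$t_k=(2\alpha_k-1)/\alpha_k,\tag{3}$$

which rescales $H_k$ along the step and then applies the DFP update. In his experiments (3) did about as well as BFGS and generally better than DFP. He suggested that the best rule depending on $\alpha$ might improve on BFGS.

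Dixon [2] later showed that, with exact searches, all these methods produce the same points. The merit of a rule such as (3) therefore lies in how it responds to an inexact search. We measure the inexactness by the strong Wolfe condition

$$|\eta_k|\le c,\qquad \eta_k=g_{k+1}'\sigma_k/g_k'\sigma_k,\qquad 0<c<1.\tag{4}$$

On uniformly convex functions, BFGS converges under Wolfe searches for every $c$ (Powell [3]). Byrd, Nocedal and Yuan [4] extended this to updates between BFGS and DFP that stay away from DFP. Liu and Han [5] treated a particular update which may approach DFP. For DFP itself, Liu, Wang, Wen, Yuan and Zhang [6] recently constructed, for every $c$, a function with a Hölder continuous Hessian on which it fails. They also proved convergence in two variables when the Hessian is Lipschitz. None of this covers (3), which equals DFP at $\alpha=1$ and passes beyond DFP as $\alpha$ falls below one.

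This paper shows that (3) has the threshold $c=1/2$. Section IV proves that for $c<1/2$, with one further test on the step to preserve positive definiteness, the method converges on every uniformly convex $C^2$ function. Thus Shanno's rescaling removes the failure found in [6]. On a quadratic, the number of iterations depends only logarithmically on the conditioning, as is known for BFGS; see [7], and [8] for affine-invariant global rates.

Section V proves that for $c>1/2$ the method can converge to a nonstationary point on *every* uniformly convex function with a Lipschitz Hessian, when $n\ge2$. The examples use a constant step slightly below one.

The same arguments treat bounded nondecreasing rules $t(\alpha)\ge1$ that leave the DFP value at a step length $\bar\alpha$. For these the logarithmic bound holds when $c<1/(1+\bar\alpha)$ and fails when $c>1/(1+\bar\alpha)$.

The constant $1/2$ is also the threshold for the Fletcher-Reeves method [9], [10]. Here it arises from a different argument, which compares $g_k'H_kg_k$ with $(\det H_k)^{3/2}$.

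## II. Effect of an Inexact Search.

Throughout, $n\ge2$, $f\in C^2(\mathbb R^n)$, and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. The minimizer is $x^*$. A run stops if it reaches $x^*$, and all estimates refer to earlier iterations. We write

$$A_k=\int_0^1\nabla^2f(x_k+\lambda\sigma_k)\,d\lambda,$$

so that $y_k=A_k\sigma_k$ and $\eta_k<1$. For a single step we omit the index $k$ and write $+$ for $k+1$. Put

$$\gamma=g'Hg,\quad \beta=\frac{\alpha}{1-\eta},\quad a=\frac{y'Hy}{\sigma'y},\quad \tau=t-1,\quad u=1+\tau\beta,\quad \hat g=g+\frac{y}{1-\eta},$$

and let $\bar a=\max(1,a)$. Then

$$\sigma'y=(1-\eta)^2\beta\gamma,\qquad 1/\beta=(Hg)'A(Hg)/\gamma.\tag{5}$$

On a quadratic, $\beta$ is the exact step length and $\hat g$ is the gradient after an exact search.

**LEMMA 1.** *We have $a\beta\ge1$. If $u>0$, then $\tau+a>0$, $H_+$ is positive definite, and*

$$D:=\frac{\det H_+}{\det H}=\frac{u}{\tau+a}.\tag{6}$$

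*Moreover $\gamma_+=\delta_++Q_+$, where*

$$\delta_+=\eta^2\beta\gamma,\qquad Q_+=\hat g'H_+\hat g=(a-1/\beta)D\gamma,\tag{7}$$

*and*

$$(H_+g_+)'A(H_+g_+)\ge\delta_+.\tag{8}$$

*Proof.* Let $m=a\beta-1$. From $\hat g'Hg=0$ and $y=(1-\eta)(\hat g-g)$ we get $\hat g'H\hat g=m\gamma$. Hence $m\ge0$, and $\tau+a=(u+m)/\beta>0$. Formula (2) gives $H_+y=\sigma$, so $\hat g'H_+y=0$. It also gives

$$\hat g'H_+\hat g=m\gamma-\frac{(1-\eta)^2m^2\gamma^2}{(\tau+a)\,\sigma'y}=\frac{um}{u+m}\,\gamma.\tag{9}$$

Suppose $\hat g\ne0$. As in [1], take $n-2$ vectors $\xi_i$ which are $H$-orthonormal and $H$-orthogonal to $g$ and $\hat g$. Then $H_+\xi_i=H\xi_i$. In the basis $y,\hat g,\xi_i$, the form $H_+$ is diagonal, with positive entries $\sigma'y,Q_+,1,\dots,1$. In the basis $-(1-\eta)g,\hat g,\xi_i$, which has the same determinant, $H$ is diagonal with entries $(1-\eta)^2\gamma,m\gamma,1,\dots,1$. Thus $D=\beta u/(u+m)$, which is (6). If $\hat g=0$, omit it and take $n-1$ vectors $\xi_i$.

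Since $g_+=\hat g-\eta y/(1-\eta)$, we obtain $\gamma_+=\delta_++Q_+$ and (7). Finally, $(H_+g_+)'A\sigma=g_+'\sigma=-\eta\alpha\gamma$, and the Cauchy-Schwarz inequality gives (8). ∎

For $t=1$, $Q_k$ is the quantity used in [6].

For the rule (3),

$$u=\beta-\frac{\eta}{1-\eta}=\beta\Big(1-\frac\eta\alpha\Big).\tag{10}$$

No value of $c$ is small enough to ensure positive definiteness by itself. To see this, take a quadratic with $m>0$, fix $0<\eta\le c$ with $\eta/(1-\eta)<m$, and multiply $H$ by a large scalar. Then $m$ is unchanged and $\beta\to0$, so (9) becomes negative. We therefore fix $\nu\in(1/2,1)$ and, *whenever the rule (3) is used*, require

$$\eta_k\le\nu\alpha_k.\tag{11}$$

We also fix $c_1\in(0,1/2)$ and use the usual decrease condition

$$f(x_{k+1})\le f(x_k)+c_1g_k'\sigma_k.\tag{12}$$

A step is called *acceptable* if it satisfies (4), satisfies (11) when (3) is used, and satisfies (12) when $\eta_k<0$. The exact step and all slightly shorter steps are then acceptable. Waiving (12) for $\eta_k\ge0$ only widens the convergence theorems, and the examples of Section V satisfy (12) in full.

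Every acceptable step satisfies

$$f(x_k)-f(x_{k+1})\ge\tfrac12c_1\mu|\sigma_k|^2.\tag{13}$$

For $\eta_k\ge0$ this follows from uniform convexity. For $\eta_k<0$ it follows from (12), because $-g'\sigma=\sigma'y/(1-\eta)\ge\mu|\sigma|^2/2$.

## III. Controlling the Large Eigenvalues.

Let $\varepsilon_k$ be the least number such that $e^{-\varepsilon_k}A_k\preceq A_{k+1}\preceq e^{\varepsilon_k}A_k$, and put

$$E_k=n\sum_{j<k}\varepsilon_j.$$

On a quadratic $E_k=0$. In general, acceptable steps remain in a compact level set, and $\sigma_k\to0$ by (13). Uniform continuity of the Hessian then gives $E_k=o(k)$.

Define

$$M_k=A_k^{1/2}H_kA_k^{1/2},\qquad \hat M_k=A_k^{1/2}H_{k+1}A_k^{1/2}.$$

Fix $T>1$. For a positive definite $M$ with eigenvalues $h_i$, let

$$V(M)=T\sum_i\ln^+\frac{h_i+T-1}{T},$$

where $\ln^+=\max(0,\ln)$. Since $h^{1/T}\le(h+T-1)/T\le h$ for $h\ge1$,

$$\sum_i\ln^+h_i\le V(M)\le T\sum_i\ln^+h_i.\tag{14}$$

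The use of interlacing in the next lemma goes back to Fletcher [11].

**LEMMA 2.** *If $u_k>0$ and $t_k\le T$, then*

$$V(\hat M_k)\le V(M_k)-\ln\bar a_k,\qquad V(M_{k+1})\le V(\hat M_k)+Tn\varepsilon_k.$$

*Proof.* Let $s$ be the unit vector along $A^{1/2}\sigma$. Then $Ms=as+r$ with $r\perp s$, and (2) becomes

$$\hat M=M+(1-a)ss'-sr'-rs'-\frac{rr'}{\tau+a}.\tag{15}$$

This matrix is nondecreasing in $\tau$, so we may assume $t=T$. With $N=M+(T-1)I$,

$$\hat M+(T-1)I=\Big(N-\frac{Nss'N}{s'Ns}\Big)+Tss'.$$

The matrix in parentheses annihilates $s$. Its other $n-1$ eigenvalues interlace those of $N$, and their product is $\det N/(s'Ns)$.

Write the eigenvalues of $N$ as $Te^{l_1}\le\dots\le Te^{l_n}$, and these $n-1$ eigenvalues as $Te^{\hat l_i}$, $i=2,\dots,n$. Thus $l_{i-1}\le\hat l_i\le l_i$. In passing from the $l_i$ to the $\hat l_i$, neither the sum of the positive parts nor the sum of the negative parts increases. Hence

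$$\sum l_i^+-\sum\hat l_i^+\ \ge\ \Big(\sum l_i-\sum\hat l_i\Big)^+=\ln^+\frac{a+T-1}{T}\ \ge\ \frac{\ln\bar a}{T}.$$

The remaining eigenvalue $T$ contributes nothing to $V(\hat M)$, so the first inequality follows. The second holds because corresponding eigenvalues of $H_{k+1}A_k$ and $H_{k+1}A_{k+1}$ differ by a factor of at most $e^{\varepsilon_k}$. ∎

We measure the error and the initial conditioning by

$$G_k=g_k'A_k^{-1}g_k,\qquad \psi=\sum_i|\ln h_i(M_0)|.$$

The number $G_k$ lies between fixed positive multiples of $f(x_k)-f(x^*)$, and equals $2(f(x_k)-f(x^*))$ on a quadratic. If $L^{-1}I\preceq H_0\preceq\mu^{-1}I$, then $\psi\le n\ln(L/\mu)$. Let $\lambda_k$ be the smaller of $1$ and the least eigenvalue of $M_k$.

**LEMMA 3.** *Let $q>0$ and $K\ge p\ge1$. Suppose that at every step $u>0$, $t\le T$, and*

$$R:=(a-1/\beta)D^{1-p}+\eta^2\beta D^{-p}\le q\,\bar a^K.\tag{16}$$

*Then, with $C=KT+p+1$,*

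$$\lambda_kG_k\le\gamma_k\le\lambda_k^p\,q^ke^{C(\psi+E_k)}G_0,\tag{17}$$

*and in particular*

$$G_k\le q^ke^{C(\psi+E_k)}G_0.\tag{18}$$

*Proof.* By (7), $\gamma_+=RD^p\gamma$. Therefore

$$\gamma_k\le\gamma_0\,q^k\Big(\frac{\det H_k}{\det H_0}\Big)^p\prod_{j<k}\bar a_j^K.$$

By Lemma 2 and (14),

$$\sum_{j<k}\ln\bar a_j\le T(\psi+E_k)-V(M_k),\tag{19}$$

and

$$\frac{\det H_k}{\det H_0}\le e^{E_k}\frac{\det M_k}{\det M_0}\le\lambda_ke^{\psi+E_k+V(M_k)}.$$

Also $\gamma_0\le e^\psi G_0$. Since $K\ge p$, the terms in $V(M_k)$ may be dropped, which gives the right inequality of (17). The left one follows from $H_k\succeq\lambda_kA_k^{-1}$. ∎

## IV. Convergence Below the Threshold.

It remains to verify the scalar inequality (16). For the rule (3) we take $p=3/2$.

**THEOREM 1.** *Let the rule (3) be used with acceptable steps, from any $x_0$ and any positive definite $H_0$. If $c\le1/2$, then (18) holds with*

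$$q=\Big(\frac{2+4c^2}{3}\Big)^{3/2}$$

*and with $C$ depending only on $\nu$. If $c<1/2$, then*

$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le q<1.$$

*If $c=1/2$ and $f$ is quadratic, then $x_k\to x^*$.*

*Proof.* Take $T=2$, $p=3/2$ and $J=1/(1-\nu)$. By (10), $\eta\le1/2$ gives $u\ge\beta-1$, and (11) gives $u\ge\beta/J>0$. By Bernoulli's inequality,

$$m=a\beta-1\le(\beta-1)+\beta(\bar a-1)\le u\,(1+J(\bar a-1))\le u\,\bar a^J.$$

Put $\zeta=(2/(\beta\bar a))^{1/2}$, so that $\zeta^2\le2$. Then

$$D=\frac{\beta}{1+m/u}\ge\zeta^{-2}\,\bar a^{-J-1},\qquad a-\frac1\beta\le\bar a\Big(1-\frac{\zeta^2}{2}\Big),\qquad \beta\le2\zeta^{-2}.$$

With $K=3(J+1)/2$, it follows that

$$R\le\bar a^K\Big((1+2c^2)\zeta-\tfrac12\zeta^3\Big).$$

The last factor is largest at $\zeta^2=(2+4c^2)/3$, where it equals $q$. This proves (16), and hence (18). The second assertion follows from $E_k=o(k)$.

Now let $c=1/2$ and let $f$ be quadratic. By (17), $\gamma_k=O(\lambda_k^{3/2})$, so $G_k\le\gamma_k/\lambda_k=O(\gamma_k^{1/3})$. By (19) the $a_k$ are bounded. By (5) and $a\beta\ge1$, we have $\gamma_k\le4a_k\sigma_k'y_k\to0$. Hence $G_k\to0$. ∎

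Since $1-q\ge(1-2c)/3$, the error on a quadratic is reduced by a factor $\epsilon$ within

$$O\Big(1+\frac{\psi+\ln(1/\epsilon)}{1-2c}\Big)\tag{20}$$

iterations when $c<1/2$. If instead the Hessian has Lipschitz constant $L_2$, then $\varepsilon_k\le L_2(|\sigma_k|+|\sigma_{k+1}|)/(2\mu)$. By (13),

$$E_k\le n\sqrt{\Gamma k},\qquad \Gamma=\frac{2L_2^2(f(x_0)-f(x^*))}{c_1\mu^3}.$$

To obtain $G_k\le\epsilon G_0$, it then suffices to add $O(n^2\Gamma/(1-2c)^2)$ to (20).

The next theorem shows that the DFP update needs to be changed only after long steps. Condition (11) is not required here.

**THEOREM 2.** *Let $0<c<1$, $0\le\bar\alpha<(1-c)/c$ and $\tau_0>0$. Suppose that the steps are acceptable, that $1\le t_k\le T$, and that $t_k\ge1+\tau_0$ whenever $\alpha_k>\bar\alpha$. Then (18) holds with $q<1$ and $C$ depending only on $c,\bar\alpha,\tau_0,T$. In particular, $x_k\to x^*$ R-linearly.*

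*Proof.* Here $u\ge1$. Choose $z\in(c,1)$ with $(1-c)z/c\ge\bar\alpha$. Put $q=1-c(1-z^2)$ and $\rho_0=\tau_0/(1+\tau_0)$. Choose $p>1$ so large that $2(z/c)^{1-(p-1)\rho_0}\le q$.

Suppose first that $\beta\le z/c$. Since $\tau\ge0$ and $\beta\ge1/a$, (6) gives

$$D\ge1/a.\tag{21}$$

Also $\eta^2\beta\le z^2/\beta$ and $1/\beta\ge c$. Hence

$$R\le\bar a^p\big(a-(1-z^2)/\beta\big)\le\bar a^p(\bar a-1+q)\le q\,\bar a^{p+1/q}.$$

Suppose next that $\beta>z/c$, so that $\beta>1$. Then $\alpha\ge(1-c)\beta>\bar\alpha$, and so $\tau\ge\tau_0$. By the weighted arithmetic-geometric mean inequality,

$$D\ge\frac{1+\tau\beta}{(1+\tau)\bar a}\ge\frac{\beta^{\rho_0}}{\bar a}.$$

Hence $R\le2\bar a^p\beta^{1-(p-1)\rho_0}\le q\bar a^p$. Lemma 3 applies with $K=p+1/q$. ∎

**THEOREM 3.** *Assume the hypotheses of Theorem 1 with $c<1/2$, or those of Theorem 2. Suppose also that the Hessian is Lipschitz, and that $\alpha_k=1$ whenever this step is acceptable. Then the convergence is finite or Q-superlinear.*

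*Proof.* Suppose the run is infinite. Linear convergence gives $\sum\varepsilon_k<\infty$. By (19), the $H_k$ are bounded and $\bar a_k\to1$. Hence $\liminf\beta_k\ge1$ and $H_kg_k\to0$. By (5), the unit step would give the slope ratio

$$\eta^\circ=1-\frac{1+o(1)}{\beta_k}\ge-o(1),$$

and would decrease $f$ by at least $(1/2-o(1))\gamma_k$.

If $\alpha_k<1$, convexity gives $\eta^\circ<\eta_k$. For large $k$ the unit step would then be acceptable, which is a contradiction. Thus eventually $\alpha_k\ge1$, and $\tau_k\ge0$ under either hypothesis.

We now use the function $W(M)=\operatorname{tr}M-\ln\det M$ of Byrd and Nocedal [12]. By (15), (21) and the boundedness of $H_k$,

$$W(M_{k+1})\le W(M_k)-(a_k-1-\ln a_k)-\frac{|r_k|^2}{T-1+a_k}+O(\varepsilon_k).$$

Since $W\ge n$, the $M_k^{-1}$ are bounded, $a_k\to1$ and $r_k\to0$. Hence $M_k^{-1}s_k-s_k\to0$, and $\beta_k=s_k'M_k^{-1}s_k\to1$. So $\eta^\circ\to0$, and eventually $\alpha_k=1$. Then

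$$A_k^{-1/2}g_{k+1}=(\sigma_k'y_k)^{1/2}(s_k-M_k^{-1}s_k)=o(|\sigma_k|),$$

which implies $|x_{k+1}-x^*|=o(|x_k-x^*|)$. ∎

## V. Failure Above the Threshold.

The difficulty that motivated [1] is that the least eigenvalue of $H_k$ may tend to zero. We now show that under the rule (3) this can happen near any nonstationary point.

**THEOREM 4.** *Let the Hessian of $f$ be Lipschitz. Let $\bar x\ne x^*$, let $U$ be a neighborhood of $\bar x$ not containing $x^*$, and let $3/4\le\alpha<1$. There is a nonempty open set of pairs $(x_0,H_0)$ from which the rule (3), with $\alpha_k=\alpha$ for all $k$, behaves as follows.*

*(a) Every $H_k$ is positive definite.*

*(b) Every step satisfies (12) and $0<\eta_k<1/(1+\alpha)$.*

*(c) The points $x_k$ converge to a point of $U$, and the least eigenvalue of $H_k$ tends to zero geometrically.*

*If $c>1/2$, all these steps are acceptable when $\alpha$ is close enough to $1$.*

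*Proof.* The last assertion follows from (b), since $c$ and $\nu$ exceed $1/2$. To prove the rest, we study a scalar model and then show that the true iteration follows it.

*The model.* Put $\rho=\tau/t=-(1-\alpha)/(2\alpha-1)<0$. Since $\eta=1-\alpha/\beta$, the numbers $\eta$, $u$, $D$, $\gamma_+/\gamma$ and $w_+:=Q_+/\delta_+$ are functions of $a$ and $\beta$ alone. At $a=1$ and $\beta=1+w$, with $z=1+w-\alpha$, they are

$$\eta=\frac z{z+\alpha},\qquad D=\frac ut=1+\rho w,\qquad \frac{\gamma_+}{\gamma}=\frac{wD+z^2}{1+w},\qquad w_+=F(w):=\frac{wD}{z^2}.\tag{22}$$

The difference $z^2-D$ is negative at $w=0$ and positive at $w=\alpha$. So $F$ has a fixed point $w^*\in(0,\alpha)$, at which $0<z<1$ and $\gamma_+/\gamma=D=z^2$. There

$$F'=1+\frac{\rho w}{z^2}-\frac{2w}{z}=-1+\frac{1-\alpha}{z}\Big(2-\frac{w}{(2\alpha-1)z}\Big).$$

The first form shows $F'<1$. The second shows $F'>-1$, because $w<z$ and $2\alpha-1\ge1/2$.

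We may therefore choose $\omega<1$ and a compact interval $\mathcal I\subset(0,\infty)$, centered at $w^*$, which $F$ maps into its interior and on which

$$0<z<1,\qquad D>0,\qquad (wD+z^2)/(1+w)<\omega.\tag{23}$$

*The initial data.* The method is invariant under linear changes of variables and under multiplication of $f$ by a positive constant, with $H_0$ transformed accordingly. So we may assume $\nabla^2f(\bar x)=I$ and $|\nabla f(\bar x)|=1$. Let $\theta>0$ be small. In the rest of the proof, $o(1)$ refers to $\theta\to0$ and is uniform in the iteration indices.

Take $x_0=\bar x$ and $H_0=I-(1-\theta)vv'$, with the unit vector $v$ chosen so that $\gamma_0=\theta(1+w^*)/w^*$. This is possible because $n\ge2$. Define $Q_0=\theta$, $\delta_0=\gamma_0-\theta$ and $w_0=Q_0/\delta_0$. Since $|H_0g_0|^2=\gamma_0-\theta(1-\theta)(v'g_0)^2$ and $(v'g_0)^2\to1$, we have

$$x_0\to\bar x,\qquad w_0\to w^*,\qquad \|H_0\|\to1,\qquad \frac{\det H_0}{Q_0}\to1,\qquad \frac{|H_0g_0|^2}{\delta_0}\to1.\tag{24}$$

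Only (24) will be used. It remains true, with $Q_0=\theta$, when $(x_0,H_0)$ ranges over an open neighborhood that shrinks quickly enough with $\theta$.

*The induction.* Suppose that $u_j>0$ for $j<k$, and that

$$w_j\in\mathcal I,\qquad \gamma_j\le\omega^j\gamma_0,\qquad \|H_j\|\le2\qquad(j\le k).\tag{25}$$

This holds for $k=0$. From (25), $|\sigma_j|^2\le2\omega^j\gamma_0$, so $\sum_{j\le k}|\sigma_j|=O(\sqrt\theta)$. The Hessian is Lipschitz, so $A_j=I+o(1)$ for $j\le k$, and $\sum_{j<k}\varepsilon_j=o(1)$.

By (5) and (8),

$$\frac1{\beta_j}\ge\frac{e^{-\varepsilon_{j-1}}}{1+w_j}\qquad(j\le k).\tag{26}$$

For $j=0$ this follows from (24), with a suitable nonnegative $\varepsilon_{-1}=o(1)$. Thus the $\beta_j$ are bounded, and $\hat g_j=g_j+\beta_jy_j/\alpha$ has length $1+o(1)$.

We do not yet know that $u_k>0$. Let $H^\dagger$ be the update of $H_k$ with $t=2$, which is positive definite by Lemma 1. Apply Lemma 2, with $T=2$, to the sequence $H_0,\dots,H_k,H^\dagger$. Since $V(M_0)=o(1)$, we find that

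$$\sum_{j\le k}(\bar a_j-1)=o(1),\tag{27}$$

and that all these matrices have norm at most $1+o(1)$.

Put $X_j=\det H_j/Q_j$ for $j\le k$, and $X_{k+1}=\det H^\dagger/(\hat g_k'H^\dagger\hat g_k)$. For any positive definite $H$,

$$\frac{\det H}{\hat g'H\hat g}\le\frac{\|H\|^{n-1}}{|\hat g|^2}.$$

Together with (24), this gives $X_j\le1+o(1)$ for $j\le k+1$.

On the other hand, (7) gives, whatever the value of $t$,

$$\frac{X_j}{X_{j+1}}=\Big(a_j-\frac1{\beta_j}\Big)\frac{\gamma_j}{Q_j}=1+\frac{1+w_j}{w_j}\Big[(a_j-1)+\Big(\frac1{1+w_j}-\frac1{\beta_j}\Big)\Big].\tag{28}$$

The first term in the bracket is at most $\bar a_j-1$. By (26), the second is at most $\varepsilon_{j-1}$. These bounds have sum $o(1)$ over $j\le k$, and $X_0=1+o(1)$. Hence $X_j\ge1-o(1)$ for $j\le k+1$.

It follows that $X_k/X_{k+1}=1+o(1)$. The two terms in the bracket for $j=k$ thus have sum $o(1)$, and each is at most $o(1)$. Therefore

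$$a_k=1+o(1),\qquad \beta_k=1+w_k+o(1).$$

So step $k$ obeys (22) up to $o(1)$. For small $\theta$, independently of $k$, the choice of $\mathcal I$ gives

$$u_k>0,\qquad 0<\eta_k<\frac1{1+\alpha},\qquad w_{k+1}\in\mathcal I,\qquad \gamma_{k+1}\le\omega\gamma_k.$$

By (15), $H_{k+1}\preceq H^\dagger$, so $\|H_{k+1}\|\le2$. This completes the induction and proves (a).

The Hessian is $I+o(1)$ on every segment. Hence the decrease in $f$, divided by $-g_k'\sigma_k$, is $(1+\eta_k)/2+o(1)$. This exceeds $1/2$, since $\eta_k$ is bounded away from zero, and (b) follows. Finally, $\sum|\sigma_k|=O(\sqrt\theta)$, and the least eigenvalue of $H_k$ is at most $\gamma_k/|g_k|^2$. This proves (c). ∎

We next show that the range of $\bar\alpha$ in Theorem 2 and the factor $1/(1-2c)$ in (20) cannot be improved. The setting is the one in which Powell [13] exhibited the slowness of DFP with unit steps.

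**THEOREM 5.** *Let $f(x)=|x|^2/2$ on $\mathbb R^2$ and $H_0=\operatorname{diag}(1,\theta)$, so that $\psi=\ln(1/\theta)$. Let every search stop at $\eta_k=c$. In each case below, for all small $\theta$, there is an $x_0\ne0$ such that the steps are acceptable and $f(x_k)\ge f(x_0)/2$ for all $k\le k_\theta$.*

*(a) The rule takes $t_k=1$ whenever $\alpha_k<\bar\alpha$, where $\bar\alpha>(1-c)/c$. Here $k_\theta=c'/\theta$, with $c'>0$ depending only on $c$ and $\bar\alpha$.*

*(b) The rule is (3), and $c_*\le c\le1/2$. Here*

$$k_\theta=c'\min\Big(\frac{\ln(1/\theta)}{1-2c},\ \theta^{-1/2}\Big),$$

*with $c_*<1/2$ and $c'>0$ depending only on $\nu$. For $c=1/2$ the first entry is read as $\infty$.*

*Proof.* Since $y=\sigma$, every $H_k$ has the eigenvalue $1$. Let $h$ be the other eigenvalue, so that $h_+=Dh$. If $x=(\xi_1,\xi_2)$ in the corresponding eigenvectors, then $\delta=\xi_1^2$ and $Q=h\xi_2^2$. For $k=0$ we take these as definitions. With $w=Q/\delta$,

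$$\beta=\frac{1+w}{1+hw},\qquad a=\frac{1+h^2w}{1+hw},\qquad w_+=\frac{(a\beta-1)D}{c^2\beta^2}.\tag{29}$$

A step decreases $f$ by $\alpha\gamma(1+c)/2$, so (12) holds. Also $\gamma=Q(1+w)/w$ and $Q\le2hf$. While $w$ stays in a compact subset of $(0,\infty)$, the relative decrease in $f$ is therefore $O(h)$ per step.

(a) For $t=1$,

$$D=\frac1a=1+O(h),\qquad w_+=\frac{w}{c^2(1+w)^2}+O(h).$$

At $h=0$ this map has the fixed point $w^*=(1-c)/c$, with derivative $2c-1\in(-1,1)$. There $\alpha=(1-c)\beta=(1-c)/c<\bar\alpha$.

Choose $x_0$ with $w_0=w^*$. While $h\le2\theta$, we have $w=w^*+O(\theta)$, so the rule keeps taking $t=1$. Then $h$ and $f$ change by factors $1+O(\theta)$ per step. The assertion follows for small $c'$.

(b) By (6), (10) and (29), $D$ and $w_+$ are smooth functions of $(w,c,h)$ near $(1,1/2,0)$. At $c=1/2$ and $h=0$, they are $D=(1+w)/2$ and $w_+=2w/(1+w)$. Hence, in a fixed neighborhood,

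$$|w_+-1|\le\tfrac23|w-1|+O(1-2c+h),\qquad |D-1|\le|w-1|+O(1-2c+h).$$

Choose $x_0$ with $w_0=1$. While $h\le\sqrt\theta$, both $w-1$ and $D-1$ are $O(1-2c+\sqrt\theta)$. For $c_*$ close to $1/2$ and small $\theta$, the orbit stays in the neighborhood, and $\alpha$ is so close to $1$ that (11) holds.

For small $c'$, the bound on $D$ keeps $h_k\le\sqrt\theta$ for all $k\le k_\theta$. The total relative decrease in $f$ is then $O(k_\theta\sqrt\theta)=O(c')$. ∎

## VI. Discussion.

Theorems 1 and 4 settle the convergence of the rule (3) on positive definite quadratics in two or more variables. It converges from all starts and for all acceptable steps if and only if $c\le1/2$. On uniformly convex functions with a Lipschitz Hessian, they settle every case except $c=1/2$, which is left open. Theorem 5(b) shows how the method slows as $c$ approaches $1/2$. At $c=1/2$, logarithmic dependence on the conditioning is already lost.

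Now let $t(\alpha)\ge1$ be bounded and nondecreasing, and suppose that $\bar\alpha=\sup\{\alpha:t(\alpha)=1\}$ is finite and positive. If $c<1/(1+\bar\alpha)$, Theorem 2 applies with a slightly larger $\bar\alpha$, and the error on a quadratic is halved in $O(1+\psi)$ iterations. If $c>1/(1+\bar\alpha)$, Theorem 5(a) shows that a multiple of $e^\psi$ iterations may be needed. For these rules we have proved slowness above the threshold, and not nonconvergence.

The results are consistent with the experiments in [1], where the searches were accurate. Under such searches (3) has a logarithmic bound, whereas by Theorem 5(a) DFP has none for any $c>0$. On the other hand, (3) is less reliable than BFGS, which converges for every $c<1$.

The failure in Theorem 4 uses steps shorter than one. It says nothing against a search which always takes the unit step when that step is acceptable. We also do not decide whether some other rule depending on $\alpha$ outperforms BFGS.

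## VII. Numerical Values.

Table 1 describes the fixed point of the model (22). The entries come from solving $z^2=1+\rho(z-1+\alpha)$, and not from runs of the method. The last column is the factor by which $\gamma_k$ and $\det H_k$ shrink at each step of the model.

TABLE 1

| $\alpha$ | $t$ | $z$ | $\eta$ | $z^2$ |
|---|---|---|---|---|
| 0.75 | 0.667 | 0.840 | 0.528 | 0.705 |
| 0.90 | 0.889 | 0.946 | 0.512 | 0.894 |
| 0.99 | 0.990 | 0.995 | 0.501 | 0.990 |

In each case the slope along the search direction is roughly halved at every step. The steps therefore pass the customary test $c=0.9$ by a wide margin, although the iterates never leave a small neighborhood of their starting point.

---

1. D. F. SHANNO, "Conditioning of quasi-Newton methods for function minimization," *Math. Comp.*, v. 24, 1970, pp. 647-656.
2. L. C. W. DIXON, "Variable metric algorithms: necessary and sufficient conditions for identical behavior on nonquadratic functions," *J. Optim. Theory Appl.*, v. 10, 1972, pp. 34-40.
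3. M. J. D. POWELL, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," *Nonlinear Programming*, SIAM-AMS Proc., v. 9, 1976, pp. 53-72.
4. R. H. BYRD, J. NOCEDAL & Y. YUAN, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1171-1190.
5. G. LIU & L. HAN, "A study of the Dennis-Wolkowicz method on convex functions," *Comput. Optim. Appl.*, v. 19, 2001, pp. 297-317.
6. B. LIU, Z. WANG, Z. WEN, Y. YUAN & L. ZHANG, *On the Nonconvergence of the DFP Method*, arXiv:2608.21708, 2026.
7. A. RODOMANOV & YU. NESTEROV, "New results on superlinear convergence of classical quasi-Newton methods," *J. Optim. Theory Appl.*, v. 188, 2021, pp. 744-769.
8. Q. JIN & A. MOKHTARI, *Affine-Invariant Global Non-Asymptotic Convergence Analysis of BFGS under Self-Concordance*, arXiv:2507.00361, 2025.
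9. M. AL-BAALI, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search," *IMA J. Numer. Anal.*, v. 5, 1985, pp. 121-124.
10. Y. H. DAI & Y. YUAN, "Convergence properties of the Fletcher-Reeves method," *IMA J. Numer. Anal.*, v. 16, 1996, pp. 155-164.
11. R. FLETCHER, "A new approach to variable metric algorithms," *Comput. J.*, v. 13, 1970, pp. 317-322.
12. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727-739.
13. M. J. D. POWELL, "How bad are the BFGS and DFP methods when the objective function is quadratic?," *Math. Programming*, v. 34, 1986, pp. 34-47.
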